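# A SHORT EXACTNESS PROOF FOR THE HUYER–NEUMAIER PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given for both directions of the exactness theorem of Huyer and Neumaier. For smooth programs whose nearly feasible points form a bounded set and satisfy the Mangasarian–Fromovitz condition, a single multiplier bound shows that, for large penalty parameters, finite local minima of the penalty function give local minimizers of the program. The converse, for regularized Lipschitz programs, is obtained from one minimization over an explicit compact set, without an inverse function theorem or an error bound. It requires the constraints to be regular along each face of the box that contains the minimizer. This follows from the original hypothesis in the sense in which the original proof uses it. An example shows that a weaker, literal reading of that hypothesis is insufficient when two bounds are active.

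**Key words.** exact penalty function, nonlinear programming, nonsmooth optimization, Mangasarian–Fromovitz condition, regular zero

**AMS subject classification.** 90C30

## 1. Introduction

A quadratic penalty function is smooth, but in general it reproduces the solutions of a constrained problem only in the limit where its weight $1/(2\varepsilon)$ becomes infinite. Huyer and Neumaier [10] made it exact by treating $\varepsilon$ as a variable and adding a term $\sigma\beta(\varepsilon)$. Their result has two directions, each valid under regularity assumptions and for large $\sigma$. For smooth problems, local minimizers of the penalty function have $\varepsilon=0$ and solve the constrained problem locally [10, Theorem 2.1]. Conversely, even for nonsmooth problems, a local solution $x^*$ gives a local minimizer $(x^*,0)$ of the penalty function [10, Theorem 5.3]. The first proof follows a sequence of Kuhn–Tucker points with $\sigma\to\infty$ through two successive limit arguments. The second rests on a nonsmooth inverse function theorem, an error bound derived from it, two lemmas, and a case distinction.

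The construction was generalized by Wang, Ma, and Zhou [12]. The simplest proof of the converse known to us is that of Dolgopolik [5, Theorem 3], for unshifted constraints without regularization. It *assumes* an error bound, deduces that the distance to the feasible set is an exact penalty, and completes a square. To recover the theorem of [10], one must still prove the error bound, as in [10, section 4] or by the variational method of Ioffe [11]. Similarly, [6] reduces the question to the exactness of the classical nonsmooth penalty function. Infeasible stationary points are studied in [7], within a general theory based on a calculus for rates of steepest descent.

Our proofs use only elementary calculus, convexity, and compactness. They rest on two observations.

- When the gradient of the penalty function is written in terms of a multiplier estimate $\lambda$, the conditions for $x$ bound $\lambda$, and the condition for $\varepsilon$ then bounds $\sigma$. The behavior of $\varepsilon$ and of the constraint violation as $\sigma\to\infty$ need not be analyzed.
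- For constraints $F(x)=0$, a sublevel set of $\|F(x)\|+c\|x-x^*\|$ is invariant under steps that reduce $\|F\|$ at a rate exceeding $c$. A single minimization over this set replaces both the error bound and the passage through the distance function.

The ingredients have classical sources. The vector $\lambda$ is the usual multiplier estimate of penalty methods [2], and the normalization argument that bounds it is standard (cf. [9]). The descent step is of the kind used by Clarke [3] and Ioffe [11]; for descent conditions in exact penalization see [4] and, recently, [1]. Sets like our invariant set occur in the proof of Ekeland's principle [8]. The completion of the square, and the fact that linear growth of $\beta$ suffices, are taken from [5, 6].

One point in the original statement needs care. Hypothesis $(H_F)$ of [10] asks for two regularity properties, and the proof of [10, Lemma 5.1] uses the same family of matrices for both. We prove the converse under a condition implied by this reading. Our condition also covers two unrelated families if $F$ is smooth or at most one bound is active. With unrelated families, nonsmooth $F$, and two active bounds, the assertion can be false.

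Section 2 treats the smooth case. Section 3 supplies the descent step, and section 4 proves the converse. The counterexample is given in section 5, and section 6 carries the results over to inequality constraints, as in [10, Theorem 7.2].

**Notation.** Norms without a subscript are Euclidean, and $B[x;\rho]$ is a closed ball. We write $x_J$ and $A_{:J}$ for the components of $x$ and the columns of $A$ with indices in $J$. A box $[u,v]$ may have infinite bounds. Local minimality is always understood relative to the box constraints.

## 2. The smooth case

Let $[u,v]\subseteq\mathbb R^n$ be a box with nonempty interior, and let $f:D\to\mathbb R$ and $F:D\to\mathbb R^m$ be continuously differentiable on an open set $D\supseteq[u,v]$. The problem is

$$\min\ f(x)\quad\text{s.t.}\quad x\in[u,v],\quad F(x)=0. \tag{2.1}$$

Fix $w\in\mathbb R^m$, numbers $q,\bar\varepsilon>0$, and a continuous function $\beta:[0,\bar\varepsilon]\to[0,\infty)$ that vanishes at $0$ and is continuously differentiable on $(0,\bar\varepsilon]$. Put $\Delta=\Delta(x,\varepsilon):=\|F(x)-\varepsilon w\|^2$. For $\sigma>0$, the penalty function of [10] is

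$$f_\sigma(x,\varepsilon)=\begin{cases} f(x)&\text{if }\varepsilon=\Delta=0,\\[2pt] f(x)+\dfrac1{2\varepsilon}\cdot\dfrac{\Delta}{1-q\Delta}+\sigma\beta(\varepsilon)&\text{if }\varepsilon>0,\ \Delta<q^{-1},\\[2pt] \infty&\text{otherwise.}\end{cases} \tag{2.2}$$

It is to be minimized over $[u,v]\times[0,\bar\varepsilon]$. Wherever it is finite on this set, and so in particular at its Kuhn–Tucker points, $x$ lies in the closed set

$$D':=\{x\in[u,v]\mid \|F(x)\|\le q^{-1/2}+\bar\varepsilon\|w\|\}.$$

The *Mangasarian–Fromovitz condition* at $x\in[u,v]$ requires that $F'(x)$ have rank $m$ and that $F'(x)p=0$ for some $p$ with $p_i>0$ if $x_i=u_i$ and $p_i<0$ if $x_i=v_i$.

**THEOREM 2.1.** *Suppose that $D'$ is bounded, that the Mangasarian–Fromovitz condition holds throughout $D'$, and that $\beta'\ge\beta_1>0$ on $(0,\bar\varepsilon)$. Then, for all sufficiently large $\sigma$, the function $f_\sigma$ has no Kuhn–Tucker point with $\varepsilon>0$, and each of its local minimizers with finite value is of the form $(x^*,0)$ with $x^*$ a local minimizer of* (2.1).

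*Proof.* We first show that there is a bound $\|\lambda\|\le M$ for all pairs $(x,\lambda)\in D'\times\mathbb R^m$ with

$$(\nabla f(x)+F'(x)^T\lambda)^T(z-x)\ge0\quad\text{for all }z\in[u,v]. \tag{2.3}$$

Otherwise, divide (2.3) by $\|\lambda\|\to\infty$ and pass to a convergent subsequence. This gives a point $x\in D'$ and a unit vector $\mu$ such that the affine function $z\mapsto\mu^TF'(x)(z-x)$ is nonnegative on $[u,v]$. This function vanishes at $x+tp$, which is an interior point of the box for small $t>0$. Hence its gradient $F'(x)^T\mu$ is zero, contradicting the rank condition.

Now let $(x,\varepsilon)$ be a Kuhn–Tucker point with $\varepsilon>0$, and put

$$\theta:=1-q\Delta\in(0,1],\qquad \lambda:=\frac{F(x)-\varepsilon w}{\varepsilon\theta^2}.$$

Differentiation of (2.2) gives

$$\nabla_xf_\sigma=\nabla f(x)+F'(x)^T\lambda,\qquad \frac{\partial f_\sigma}{\partial\varepsilon}=\sigma\beta'(\varepsilon)-\tfrac12\theta^3\|\lambda\|^2-w^T\lambda .$$

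The Kuhn–Tucker conditions for $x$ are thus (2.3), so that $\|\lambda\|\le M$. The condition $\partial f_\sigma/\partial\varepsilon\le0$ then yields

$$\sigma\beta_1\le\tfrac12M^2+M\|w\|. \tag{2.4}$$

For all larger $\sigma$ there is therefore no such point, and a local minimizer with finite value has the form $(x^*,0)$. Since $f_\sigma(\cdot,0)$ equals $f$ on the feasible set and is infinite on the rest of the box, $x^*$ is a local minimizer of (2.1). ∎

## 3. Regular zeros and a descent step

From now on $F$ need only be continuous. Let $x^*\in[u,v]$ be a zero of $F$, and let $I:=\{i\mid u_i<x_i^*<v_i\}$. The faces of the box that contain $x^*$ span the affine spaces

$$S_J:=\{x\in\mathbb R^n\mid x_i=x_i^*\text{ for }i\notin J\},\qquad I\subseteq J\subseteq\{1,\dots,n\}.$$

**DEFINITION 3.1.** *The zero $x^*$ is* regular along $J$ *if there is a compact convex set $\mathcal A_J$ of $m\times|J|$ matrices of rank $m$ such that, for any $y,z\in S_J$ near $x^*$,*

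$$F(z)-F(y)=A(z-y)_J\quad\text{for some }A\in\mathcal A_J. \tag{3.1}$$

*It is* facewise regular *if it is regular along every $J\supseteq I$.*

*Remark.* A regular zero of $F|_{S_J}$ in the sense of [10, Definition 4.1] must satisfy the additional requirement that one matrix $B$ complete every $A\in\mathcal A_J$ to a nonsingular matrix $\binom AB$. Hypothesis $(H_F)$ of [10] asks for this with $J=\{1,\dots,n\}$, for a family $\mathcal A$, and with $J=I$. It implies facewise regularity in each of the following cases.

(a) The family for $J=I$ is $\{A_{:I}\mid A\in\mathcal A\}$, as in the proof of [10, Lemma 5.1]. Then $\mathcal A_J:=\{A_{:J}\mid A\in\mathcal A\}$ works for every $J\supseteq I$.

(b) At most one bound is active at $x^*$. Then there is no other $J$.

(c) $F$ is continuously differentiable near $x^*$. By (3.1) and compactness, each vector $F'(x^*)_{:I}\,d$ equals $Ad$ for some $A\in\mathcal A_I$. Hence $\binom{F'(x^*)_{:I}}{B}$ is nonsingular, and the construction in (a) applies to a small closed ball $\mathcal A$ around $F'(x^*)$.

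Regularity enters the exactness proof only through the following lemma.

**LEMMA 3.2.** *Let $x^*$ be a facewise regular zero. Then there are $c>0$ and a neighborhood $N$ of $x^*$ such that for every $y\in N\cap[u,v]$ with $F(y)\ne0$ some $z\in[u,v]$ satisfies*

$$\|F(z)\|+c\|z-y\|<\|F(y)\|. \tag{3.2}$$

*Proof.* By compactness and the rank condition, there is $c>0$ with $\|A^Tr\|>c\|r\|$ for all $r\neq0$, all $J$, and all $A\in\mathcal A_J$. Take $N$ open and so small that (3.1) holds in $N$ for all $J$ and every bound attained in $N$ is active at $x^*$.

Given $y$, put $r:=F(y)$ and $J:=\{i\mid u_i<y_i<v_i\}$. Then $J\supseteq I$ and $y\in S_J$. The shortest vector $g$ in the compact convex set $\{A^Tr\mid A\in\mathcal A_J\}$ satisfies

$$\|g\|>c\|r\|,\qquad r^TAg\ge\|g\|^2\quad\text{for all }A\in\mathcal A_J.$$

Define $z\in S_J$ by $z_J:=y_J-tg$. For small $t>0$ we have $z\in N\cap[u,v]$ and $F(z)=r-tAg$ for some $A$ in the bounded set $\mathcal A_J$. Hence, for small $t>0$,

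$$\|F(z)\|^2\le\|r\|^2-2t\|g\|^2+O(t^2)<(\|r\|-ct\|g\|)^2 .$$

Since $\|z-y\|=t\|g\|$, taking square roots gives (3.2). ∎

## 4. Local exactness

As in [10], nonsmooth data are embedded into continuous families $f(x,\varepsilon)$ and $F(x,\varepsilon)$ on $D\times[0,\bar\varepsilon]$, with $f(x,0)=f(x)$ and $F(x,0)=F(x)$. In (2.2) we now use $f(x,\varepsilon)$ in place of $f(x)$, and $\Delta:=\|F(x,\varepsilon)-\varepsilon w\|^2$. No differentiability is needed in this section.

*Assumptions.* Let $x^*$ be a local minimizer of (2.1) with the following properties.

$(H_f)$ $f(\cdot,0)$ is Lipschitz continuous near $x^*$, with constant $k>0$.

$(H_F')$ $x^*$ is a facewise regular zero of $F(\cdot,0)$.

$(H_\varepsilon)$ For some $K$, all $x$ near $x^*$, and all $\varepsilon\in[0,\bar\varepsilon]$,
$$|f(x,\varepsilon)-f(x)|\le K\varepsilon,\qquad\|F(x,\varepsilon)-F(x)\|_\infty\le K\varepsilon .$$

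**THEOREM 4.1.** *Under $(H_f)$, $(H_F')$, and $(H_\varepsilon)$, there are a neighborhood $W$ of $x^*$ in $[u,v]$ and a constant $C$, both independent of $\sigma$, such that*

$$f_\sigma(x,\varepsilon)\ge f(x^*)+\sigma\beta(\varepsilon)-C\varepsilon\quad\text{for }(x,\varepsilon)\in W\times[0,\bar\varepsilon]. \tag{4.1}$$

*If $\liminf_{\varepsilon\to0}\beta(\varepsilon)/\varepsilon>0$ and $\sigma$ is sufficiently large, then $(x^*,0)$ is a local minimizer of $f_\sigma$, and for some $\varepsilon'>0$,*

$$f_\sigma(x,\varepsilon)>f_\sigma(x^*,0)=f(x^*)\quad\text{for }(x,\varepsilon)\in W\times(0,\varepsilon']. \tag{4.2}$$

*Under the stronger condition $\liminf_{\varepsilon\to0}\beta(\varepsilon)/\sqrt\varepsilon>0$ assumed in* [10], *this holds for every $\sigma>0$.*

*Proof.* Take $c$ and $N$ from Lemma 3.2, and put $\gamma:=k/c$. Choose a ball $B[x^*;\rho]\subseteq N$ with $\rho>0$ on which $(H_f)$ and $(H_\varepsilon)$ hold and whose feasible points satisfy $f(x)\ge f(x^*)$. The set

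$$W:=\{x\in[u,v]\mid\|F(x)\|+c\|x-x^*\|\le c\rho\}$$

lies in this ball and is a compact neighborhood of $x^*$ in $[u,v]$.

Let $y$ minimize $f(x)+\gamma\|F(x)\|$ over $W$. If $F(y)\ne0$, the point $z$ in (3.2) belongs to $W$ by the triangle inequality, and

$$f(z)+\gamma\|F(z)\|\le f(y)+\gamma\bigl(c\|z-y\|+\|F(z)\|\bigr)<f(y)+\gamma\|F(y)\|,$$

which is impossible. Thus $y$ is feasible, and

$$f(x)+\gamma\|F(x)\|\ge f(y)\ge f(x^*)\quad\text{for all }x\in W. \tag{4.3}$$

This gives (4.1) for $\varepsilon=0$. For $\varepsilon>0$, the inequality $(\sqrt\Delta-\gamma\varepsilon)^2\ge0$ and $(H_\varepsilon)$ give

$$f(x,\varepsilon)+\frac{\Delta}{2\varepsilon}\ \ge\ f(x,\varepsilon)+\gamma\sqrt\Delta-\tfrac12\gamma^2\varepsilon\ \ge\ f(x)+\gamma\|F(x)\|-C\varepsilon,$$

where $C:=\tfrac12\gamma^2+\gamma(\|w\|+\sqrt m\,K)+K$. The left-hand side is at most $f_\sigma(x,\varepsilon)-\sigma\beta(\varepsilon)$, so (4.1) follows from (4.3).

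If $\beta(\varepsilon)\ge\beta_2\varepsilon$ on $(0,\varepsilon']$ with $\beta_2>0$, then (4.1) implies (4.2) and local minimality for $\sigma>C/\beta_2$. Under the stronger condition on $\beta$, we can make $\beta_2$ arbitrarily large by decreasing $\varepsilon'$. ∎

## 5. An example

We show that regularity along the smallest and the largest face, with unrelated families of matrices, cannot replace $(H_F')$. With

$$\varphi(x_1,x_2):=\min\bigl(x_1,\ |x_1-x_2|+x_2^4\bigr),$$

consider the problem

$$\min\ -x_1\quad\text{s.t.}\quad x_2\ge0,\quad x_3\ge0,\quad F(x):=\varphi(x_1,x_2)+x_3=0 .$$

Feasible points have $\varphi\le0$, which forces $x_1\le0$. Hence $x^*=0$ is a global minimizer, and $I=\{1\}$.

Both regularity properties in $(H_F)$ hold. Along $I$ we have $F(x_1,0,0)=x_1$. Along $\{1,2,3\}$ we may take

$$\mathcal A=\{(a_1,a_2,1)\mid a_1^2+a_2^2\le L^2\},\qquad B=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},$$

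where $L$ is a Lipschitz constant of $\varphi$ near $0$.

To regularize $F$, write $\min(a,b)=\frac12(a+b-|a-b|)$ and replace each absolute value $|s|$ by $\sqrt{s^2+\varepsilon^2}$. The resulting function is smooth for $\varepsilon>0$, and $(H_\varepsilon)$ holds with $K=2$ and $f(x,\varepsilon)=-x_1$. Let $\beta(\varepsilon)=\sqrt\varepsilon$.

At $x=(t,t,0)^T$ and $\varepsilon=t^4$, with small $t>0$, we have $F(x)=t^4$ and hence $\Delta=O(t^8)$. Therefore

$$f_\sigma(x,\varepsilon)=-t+\sigma t^2+O(t^4)<0=f_\sigma(x^*,0).$$

Thus $(x^*,0)$ is not a local minimizer for any $\sigma$. Consequently, [10, Theorem 5.3] needs more than the literal wording of $(H_F)$, for instance the reading (a) of section 3 on which its proof relies.

## 6. Inequality constraints

Finally, let $Y=[F_l,F_u]$ be a box in $\mathbb R^m$, and consider

$$\min\ f(x)\quad\text{s.t.}\quad x\in[u,v],\quad F(x)\in Y. \tag{6.1}$$

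The penalty function is defined as before, with $\Delta$ the squared distance from $F(x,\varepsilon)-\varepsilon w$ to $Y$. Following [10, section 7], we compare it with the penalty function $\tilde f_\sigma(x,y,\varepsilon)$ of the slack formulation

$$\min\ f(x)\quad\text{s.t.}\quad (x,y)\in[u,v]\times Y,\quad F(x)-y=0. \tag{6.2}$$

Components $y_i$ with $F_{li}=F_{ui}$ are treated as constants, so that (6.2) has the form (2.1).

**THEOREM 6.1.** (i) *If the data are smooth and not regularized, and* (6.2) *satisfies the assumptions of Theorem* 2.1, *then the conclusions of that theorem hold for* (6.1).

(ii) *Let $x^*$ be a local minimizer of* (6.1), *and let $R$ index the components of $F$ that are at a bound at $x^*$, including the equality constraints. Assume that $(H_f)$ and $(H_\varepsilon)$ hold, that $F(\cdot,0)$ is Lipschitz continuous near $x^*$, and that $x^*$ is a facewise regular zero of $F_R-F_R(x^*)$. Then the conclusions of Theorem* 4.1 *hold for* (6.1), *with* (4.1) *asserted for sufficiently small $\varepsilon$.*

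*Proof.* Let $y(x,\varepsilon)$ be the projection of $F(x,\varepsilon)-\varepsilon w$ onto $Y$. It is continuous in $(x,\varepsilon)$, and

$$f_\sigma(x,\varepsilon)=\tilde f_\sigma(x,y(x,\varepsilon),\varepsilon)=\min_{y\in Y}\tilde f_\sigma(x,y,\varepsilon). \tag{6.3}$$

(i) At a point $s$ with projection $y$, the squared distance to $Y$ has gradient $2(s-y)$. Hence the derivatives of $f_\sigma$ with respect to $x$ and $\varepsilon$ equal those of $\tilde f_\sigma$ at $y=y(x,\varepsilon)$. The Kuhn–Tucker conditions for $y$ hold there by (6.3). A Kuhn–Tucker point of $f_\sigma$ with $\varepsilon>0$ thus gives one of $\tilde f_\sigma$, which Theorem 2.1 excludes for large $\sigma$. The assertion on minimizers follows as before.

(ii) The point $(x^*,y(x^*,0))=(x^*,F(x^*))$ is a local minimizer of (6.2). By (6.3), the continuity of $y(x,\varepsilon)$, and Theorem 4.1, it suffices to show that this point is a facewise regular zero of $F(x)-y$.

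The free variables of a face containing it are $x_J$ for some $J\supseteq I$, all slacks outside $R$, and possibly some slacks in $R$. Order the columns in this way and list the rows in $R$ first. Then (3.1) holds with the matrices

$$\begin{pmatrix}A&0&P\\A'&-\mathrm{Id}&0\end{pmatrix},\qquad A\in\mathcal A_J,\quad\|A'\|\le L,$$

where $P$ is the fixed coefficient matrix of the free slacks in $R$, and $L$ is a Lipschitz constant of $F$ near $x^*$. These matrices have rank $m$ and form a compact convex set. ∎

*Remark.* The assumptions in (i) are those of [10, Theorem 7.2]. For the converse, hypothesis $(H_E)$ of [10] requires regularity of the active constraints along $I$. As in section 3, this implies the regularity assumed in (ii) if the matrices along $I$ are the $I$-columns of a compact convex family satisfying (3.1) for $F_R$ in all variables, if no bound on $x$ is active, or if $F$ is smooth. Some such proviso is again necessary: the computation of section 5 applies equally to minimizing $-x_1$ subject to $x_2\ge0$ and $\varphi(x_1,x_2)\le0$.
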